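# Sharp Limits to Improving the Sample Expected Shortfall under Geometric Mixing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chen (2008) showed that the usual kernel estimator of expected shortfall lacks the variance reduction that smoothing brings to Value at Risk. We study the largest reduction in mean square error that *any* estimator can guarantee over the sample expected shortfall. The losses are geometrically α-mixing, with an exponential moment, bounded bivariate densities and a nondegenerate long-run variance. Their density has Hölder smoothness β > 2 and is positive at the quantile. Over this class the guaranteed reduction is $O(n^{-2})$, the worth of a bounded number of observations, however large β is. If the asymptotic covariance of the sample quantile and the sample expected shortfall is bounded away from zero, the optimal reduction has exact order $n^{-8/5}$ for every β > 2, so further smoothness does not change the order. For nondegenerate two-regime threshold chains with bounded losses, it has exact order $n^{-1-1/(2\beta+1)}$ and is attained by smoothing at the unknown threshold.

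**Key words:** Deficiency; Expected shortfall; Kernel smoothing; Second-order minimax bound; Strong mixing.

## 1. INTRODUCTION

Let $\{Y_t\}_{t=1}^n$ be the losses on an asset over $n$ periods, taken from a stationary series with distribution function $F$ and density $f$. For a fixed $p\in(0,1)$, the Value at Risk (VaR) and the expected shortfall (ES) are
$$\nu=\inf\{y:F(y)\ge 1-p\},\qquad \mu=E(Y_t\mid Y_t>\nu).$$

Chen (2008) compared the sample ES with the kernel estimator of Scaillet (2004), assuming geometric α-mixing, a smooth marginal density and bounded bivariate densities. With bandwidth $h$, the kernel estimator acquires a bias of order $h^2$. Its variance has no compensating term of order $h/n$, although such a term is present for the VaR (Chen and Tang 2005). Chen concluded that the ES need not be smoothed. That comparison involves two estimators, and it leaves open whether some other estimator could exploit the smoothness of $f$.

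For independent data, the gain from smoothing a quantile was studied by Reiss (1980) and Falk (1984). Second-order bounds over all estimators are known for distribution functions (Golubev and Levit 1996), invariant densities of diffusions (Dalalyan and Kutoyants 2004) and shift parameters (Dalalyan, Golubev and Tsybakov 2006). In these problems the second-order rate varies with the smoothness. Later work on the ES includes limit theory under weak conditions (Zwingmann and Holzmann 2016) and deviation bounds (Bartl and Eckstein 2024; Lovas and Tukora 2026). These results concern first-order accuracy.

This paper gives second-order bounds over all estimators of the ES for mixing losses. The answer turns on the dependence.

1. No degree of smoothness of $f$ guarantees a saving of more than a bounded number of observations. In this sense Chen's conclusion extends to every estimator.
2. If the asymptotic covariance of the sample VaR and the sample ES is bounded away from zero, the best guaranteed saving is of order $n^{2/5}$ observations at every smoothness $\beta>2$. The estimator attaining it needs no continuity of the bivariate densities.
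3. For two-regime threshold chains, a variance reduction of order $h/n$ is available after all. The resulting saving of order $n^{2\beta/(2\beta+1)}$ is optimal.

The first two impossibility bounds use series with infinitely smooth densities and exponential tails, so they also hold under Chen's conditions. The estimator in the second result requires an exponential moment and $\beta>2$, which is more than Chen assumes. The third result is for bounded losses and distinct regimes.

Section 2 defines the estimators and Section 3 states the results. Section 4 constructs the least favourable series. The proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

The sample VaR is the order statistic $\hat\nu=Y_{([n(1-p)]+1)}$. The sample ES, $\hat\mu$, is the average of the observations that are at least $\hat\nu$. We define two corrections of $\hat\mu$, which use the smoothness $\beta>2$ and the bound $M$ of Section 3.

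Fix two $C^\infty$ functions.

- The function $w$ is supported in $[-2,2]$, equals 1 on $[-1,1]$, and has $\int u^iw(u)\,du=0$ for all integers $0\le i\le\beta$.
- The function $\chi$ takes values in $[0,1]$, is supported in $[-1,1]$, and equals 1 on $[-1/2,1/2]$.

Put $\phi(u)=\chi(u/2)$, $m=\lceil\log^2n\rceil$, and $w_j(y)=w(y/h-j)$ for $j\in\mathbb Z$.

Let $W_{jt}$, $\Psi_t$ and $J_t$ be $w_j(Y_t)$, $(Y_t-\hat\nu)_+$ and $1\{Y_t>\hat\nu\}$, each centred at its sample mean. Reading time modulo $n$, set
$$\hat H_t=\sum_{|k|\le m}\Psi_{t+k},\qquad \hat N_t=\sum_{|k|\le m}J_{t+k},\qquad \hat d=\frac{n^{-1}\sum_tJ_t\hat H_t}{\max\{\hat f(\hat\nu),\,1/(2M)\}},$$
where $\hat f$ is the density estimator with triangular kernel and bandwidth $h$. Define
$$\hat z_j=\frac1{nh^3}\sum_tw_j(Y_t),\qquad \hat x_j=\frac1{nh^2}\sum_tW_{jt}\hat H_t,\qquad \hat y_j=\frac1{nh}\sum_tW_{jt}(\hat H_t^2-\hat d\hat N_t).$$

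The first estimator takes $h=n^{-1/5}$ and $\hat s=\hat\nu/h$. It is
$$T_1=\hat\mu-\lambda h^4\hat A,\qquad \hat A=\sum_j\Big\{K\phi^2(\hat s-j)\,\hat z_j\hat x_j+\chi^2(\hat s-j)(\hat x_j+\varepsilon)\tanh\hat y_j\Big\}.\tag{2.1}$$

The second takes $h=n^{-1/(2\beta+1)}$ and $S(x)=\operatorname{sign}(x)\{|x|-1/(8M^2)\}_+$. It is
$$T_2=\hat\mu-\lambda\sum_jS(h\hat x_j)\,\frac1n\sum_tw_j(Y_t).\tag{2.2}$$
The positive constants $\lambda,K,\varepsilon$ will depend only on the class of distributions.

## 3. MAIN RESULTS

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(Y_t:t\le0)$ and $B\in\sigma(Y_t:t\ge k)$. Write
$$\psi(y)=(y-\nu)_+,\qquad I(y)=1\{y>\nu\},\qquad \langle g_1,g_2\rangle=\sum_{k\in\mathbb Z}\operatorname{Cov}\{g_1(Y_0),g_2(Y_k)\}.$$
The class $\mathcal P=\mathcal P(\beta,M)$ consists of the strictly stationary laws that satisfy the following conditions.

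(i) $\alpha(k)\le Me^{-k/M}$ for $k\ge1$, and $Ee^{|Y_0|/M}\le M$.

(ii) The $C^\beta(\mathbb R)$ Hölder norm of $f$ is at most $M$, and $f(\nu)\ge1/M$.

(iii) For each $k\ge1$, $(Y_0,Y_k)$ has a density bounded by $M$.

(iv) $\langle\psi,\psi\rangle\ge1/M$.

The gain that can be guaranteed on a class $\mathcal C$ is
$$G_n(\mathcal C)=\sup_T\inf_{P\in\mathcal C}\;n^2\big\{E_P(\hat\mu-\mu)^2-E_P(T-\mu)^2\big\},$$
where $T$ ranges over all estimators based on $Y_1,\dots,Y_n$. The mean square error of $\hat\mu$ is asymptotic to $\langle\psi,\psi\rangle/(np^2)$. Hence $G_n$ is on the scale of observations saved, as in Hodges and Lehmann (1970).

**THEOREM 1.** *There is a one-parameter family of stationary laws, depending only on $p$, on which $G_n=O(1)$. For every $\beta>2$, it is contained in $\mathcal P(\beta,M)$ once $M\ge M_0(p,\beta)$. For such $M$,*
$$0\le G_n(\mathcal P)=O(1).$$

The bound thus holds even for an estimator that knows the law up to one real parameter. It concerns uniform improvement, and gains on subclasses remain possible.

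Put $\gamma=\langle\psi,I\rangle$. The asymptotic covariance of $\sqrt n\,\hat\nu$ and $\sqrt n\,\hat\mu$ is $\gamma/\{pf(\nu)\}$. The family in Theorem 1 has $\gamma=0$, whereas independent or positively quadrant dependent losses have $\gamma\ge(1-p)E\psi(Y_0)>0$. Let
$$\mathcal P_\kappa=\{P\in\mathcal P:|\gamma|\ge\kappa\}.$$

**THEOREM 2.** *For every $\beta>2$, $\kappa>0$ and $M\ge M_0(p,\beta,\kappa)$,*
$$G_n(\mathcal P_\kappa)\asymp n^{2/5}.$$
*The order is attained by $T_1$ with suitable constants.*

The exponent does not depend on $\beta$, and this saturation is caused by dependence. On the independent members of $\mathcal P$, a routine kernel correction gains at least $cn^{(2\beta-2)/(2\beta+1)}$, as checked at the end of the Appendix. That exponent exceeds $2/5$ and tends to 1 with $\beta$.

The idea behind $T_1$ is as follows. The statistic $\hat z_j$ has mean nearly zero because $f$ is smooth, so it can serve as a control variate. Under independence the kink of $\psi$ makes it correlated with $\hat\mu$, but dependence can cancel this correlation. When $\gamma\ne0$, the kink moves as the law moves in the least favourable direction, and bounded bivariate densities prevent the cancellation from following it.

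In rescaled terms, the population versions of $\hat z_j,\hat x_j,\hat y_j$ approximately obey $z'=x$, $x'=y$ and $y'=\gamma^2/f(\nu)$ along that direction. The function in (2.1) is built to increase under these equations. Its cross terms are in the spirit of hypocoercivity arguments (Villani 2009).

Other forms of dependence increase the gain. Let $\mathcal T\subset\mathcal P$ consist of the Markov chains in which $Y_t$ has conditional density $f_0$ when $Y_{t-1}\le\tau$, and $f_1$ otherwise. This is a nonparametric two-regime version of the model of Gouriéroux and Monfort (1992). The objects $\tau,f_0,f_1$ are unknown. We require $f_0$ and $f_1$ to be supported in $[-M,M]$, with $C^\beta$ norms at most $M$. With $\Delta=\int\psi(f_1-f_0)$ and $\rho=\int_\tau^\infty(f_1-f_0)$, we also require
$$f(\tau)\ge1/M,\qquad|\Delta|\ge1/M,\qquad|\rho|\le1-1/M.$$

**THEOREM 3.** *For every $\beta>2$ and $M\ge M_0(p,\beta)$,*
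$$G_n(\mathcal T)\asymp n^{2\beta/(2\beta+1)}.$$
*The order is attained by $T_2$ with a suitable $\lambda$.*

The reduction in mean square error is now of order $h/n$, as for the VaR. It comes from observations near $\tau$, which may be far from $\nu$.

## 4. THE LEAST FAVOURABLE SERIES

We build a series whose total excess loss is nearly a sufficient statistic and whose marginal density is nevertheless smooth. Arranging dependent variables to have a prescribed sum is familiar from complete mixability (Wang and Wang 2011). Here the number of exceedances must be preserved as well.

Let $b$ be a $C^\infty$ density supported in $[2,3]$, and let $b_\theta(x)\propto e^{\theta x}b(x)$. Let $k_0$ be an even $C^\infty$ density supported in $[-1,1]$ and equal to a positive constant near 0. Take mutually independent variables $\xi_t,B_t,V_t$, $t\in\mathbb Z$, where $\xi_t$ has density $b_\theta$, $B_t$ is Bernoulli$(q)$, and $V_t$ has density $2k_0$ on $(0,1)$. Fix $a\ge0$.

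*Step 1.* Let $t^-$ be the last time before $t$ at which $B$ equals 1. Put
$$U_t=-\xi_t\quad\text{if }B_t=0,\qquad U_t=a+\sum_{t^-<i\le t}\xi_i\quad\text{if }B_t=1.$$

*Step 2.* Wherever $(B_{t-1},B_t,B_{t+1})=(0,1,1)$, put
$$(Y_{t-1},Y_t,Y_{t+1})=(-V_{t-1},\;V_t,\;U_t+U_{t+1}-V_t).$$
Such triples cannot overlap. At all other times put $Y_t=U_t$.

The first step leaves a gap in the marginal distribution around zero. The second fills it smoothly, while preserving every sign and the sum of the positive parts in each triple.

**PROPOSITION 1.** *For $(\theta,q)$ in a neighbourhood of $(0,p)$, the series belongs to $\mathcal P(\beta,M)$ for every $\beta>2$ and $M\ge M_0(p,\beta,a)$. Moreover,*
$$\nu=\nu(q)=\frac{q-p}{2q^2(1-q)k_0(0)},\qquad \gamma=(a-\nu)q(1-q)+O(|\nu|^{1/2}),\tag{4.1}$$
*and*
$$\sum_{t=1}^n\{\psi(Y_t)-E\psi(Y_0)\}=\sum_{t=1}^n\{\xi_t-E\xi_0+(a-\nu)(B_t-q)\}+Q_n,\qquad EQ_n^2\le C(1+n|\nu|^3).\tag{4.2}$$

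## APPENDIX: PROOFS

All bounds are uniform over the class in question, and $n$ is large. Write $A\prec a_n$, or $A=O_\prec(a_n)$, if $\|A\|_r=O(n^\eta a_n)$ for all $r\ge1$ and $\eta>0$. This relation is preserved under products and under maxima of polynomially many terms. In particular $\max_{t\le n}|Y_t|\prec1$.

A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. All our statistics have polynomially bounded moments, so events of negligible probability may be discarded.

We use two mixing inequalities.

- Variables measurable with respect to the past and the future, separated by a gap $k$, satisfy $|\operatorname{Cov}(A,B)|\le12\alpha(k)^{1/2}\|A\|_4\|B\|_4$ (Davydov 1968).
- Under (i), $\|\sum_{t\le n}\{g(Y_t)-Eg(Y_0)\}\|_r\le C_r\sqrt n$ whenever $|g|\le1$ (Yokoyama 1980).

Call $Z_t=Z(Y_{t-m},\dots,Y_{t+m})$ *local* if $Z_0\prec1$, and put $\bar Z=n^{-1}\sum_{t=1}^n(Z_t-EZ_0)$. For the local sequences used below, reading time modulo $n$ changes averages by $O_\prec(1/n)$.

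**LEMMA 1.** *Let $Z,Z',Z''$ be local.*

*(a) If $P(Z_0\ne0)\le\ell$ and $\ell\ge1/n$, then $\bar Z\prec(\ell/n)^{1/2}$.*

*(b) $nE\bar Z\bar Z'=\sum_{k\in\mathbb Z}\operatorname{Cov}(Z_0,Z'_k)+O_\prec(1/n)$, and $E\bar Z\bar Z'\bar Z''\prec n^{-2}$.*

**PROOF.** (a) Split the sum according to $t$ modulo $3m$, and expand an even moment of one subsum. By Davydov's inequality, each mixed moment differs negligibly from its value under independence. Hölder's inequality gives $E|Z_0|^r\prec\ell$. Rosenthal's inequality for independent variables then bounds each subsum by $O_\prec\{(n\ell)^{1/2}\}$, and there are $3m\prec1$ subsums.

(b) Covariances at lags above $3m$ are negligible. So are centred third moments whose indices span more than $6m$. There remain $O(nm^2)$ triples, each contributing $O_\prec(1)$. ∎

Put $L=(np)^{-1}\sum_t\{\psi(Y_t)-E\psi(Y_0)\}$ and $\bar I=n^{-1}\sum_tI(Y_t)-p$.

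**LEMMA 2.** *Under (i)–(iii):*

*(a) If $|g|\le1$ vanishes off an interval of length $\ell$, then $\operatorname{Var}\sum_{t\le n}g(Y_t)\le Cn\ell$.*

*(b) $\|\hat\nu-\nu\|_r\le C_rn^{-1/2}$, and $\hat\nu-\nu=\bar I/f(\nu)+O_\prec(n^{-3/4})$.*

*(c) $\|\hat\mu-\mu-L\|_2\le C/n$.*

**PROOF.** (a) The variance of one term is at most $M\ell$. The covariance at lag $k\ge1$ is at most $C\min\{\ell^2,\alpha(k)^{1/2}\}\le C\ell\alpha(k)^{1/4}$ in modulus.

(b) By (ii), $f\ge1/(2M)$ near $\nu$. Yokoyama's inequality therefore gives $P(|\hat\nu-\nu|>v)\le C_r(\sqrt n\,v)^{-r}$ for every $r$ and all $v$ below a fixed constant. Larger deviations have negligible probability. This proves the moment bound.

The representation follows by Bahadur's (1966) argument. Let $F_n$ be the empirical distribution function and $\ell=n^{-1/2+\eta}$. Lemma 1(a) on a grid of mesh $1/n$, together with monotonicity, gives
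$$\sup_{|v-\nu|\le\ell}|F_n(v)-F_n(\nu)-F(v)+F(\nu)|\prec(\ell/n)^{1/2}.$$
Take $v=\hat\nu$ and use $F_n(\hat\nu)=1-p+O(1/n)$. The claim follows since $\eta>0$ is arbitrary.

(c) As in Rockafellar and Uryasev (2000), the convex function $\Lambda(v)=v+(np)^{-1}\sum_t(Y_t-v)_+$ is minimized at $\hat\nu$. We have $\Lambda(\nu)=\mu+L$ and $\Lambda'(\nu)=-\bar I/p$. Hence
$$0\le\Lambda(\nu)-\Lambda(\hat\nu)\le|\bar I|\,|\hat\nu-\nu|/p,$$
and the right side is $O(1/n)$ in $L^2$. Finally, $\hat\mu$ is $\Lambda(\hat\nu)$ with $np$ replaced by $\lceil np\rceil$. This changes it by $O(1/n)$ in $L^2$. ∎

By (c), every square integrable statistic $D$ satisfies
$$E(\hat\mu-\mu)^2-E(\hat\mu-D-\mu)^2\ge2E(DL)-ED^2-C\|D\|_2/n.\tag{A.1}$$

The next lemma is a form of the van Trees argument (Gill and Levit 1995), with the prior of Levit (1980) and Bickel (1981).

**LEMMA 3.** *Suppose that the sample is a fixed function of a random element $Z$. For $|\theta|\le\delta$, let $Z$ have a positive density $p_\theta$, continuously differentiable in $\theta$, with score $\dot\ell_\theta$. If $\mu(\theta)$ and $E_\theta\hat\mu^2$ are bounded, then*
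$$G_n(\{P_\theta\})\le2\sup_\theta E_\theta\{n(\hat\mu-\mu)-\dot\ell_\theta/p\}^2+2\pi^2/(p\delta)^2.$$

**PROOF.** We may assume that the right side is finite. Give $\theta$ the prior $\varpi(\theta)=\delta^{-1}\cos^2\{\pi\theta/(2\delta)\}$, whose Fisher information is $\pi^2/\delta^2$. Put $\Gamma=\dot\ell_\theta+\varpi'/\varpi$. Since $\int\partial_\theta(\varpi p_\theta)\,d\theta=0$, we have $E(\Gamma\mid Z)=0$. The posterior mean minimizes the Bayes risk, so under the joint law every $T$ satisfies
$$E(\hat\mu-\mu)^2-E(T-\mu)^2\le E\big[\{E(\hat\mu-\mu\mid Z)\}^2\big]\le E\{\hat\mu-\mu-\Gamma/(np)\}^2.$$
An infimum over $\theta$ is at most the prior average. Multiply by $n^2$ and separate the two terms of $\Gamma$. ∎

**PROOF OF PROPOSITION 1.** A given time is the first member of a triple with probability $q^2(1-q)$, and the second member with the same probability. Let $\mathcal E$ be the event that $B_0=1$ and time 0 is not a second member. On $\mathcal E$ we have $Y_0=\xi_0+R$, where $R\ge0$ and $(1_{\mathcal E},R)$ is independent of $\xi_0$. Therefore
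$$f(y)=2q^2(1-q)k_0(y)+(1-q)(1-q^2)b_\theta(-y)+E\{1_{\mathcal E}\,b_\theta(y-R)\}.$$
Every derivative of $f$ is uniformly bounded, and only the first term contributes on $(-2,2)$. Since $1\{Y_t>0\}=B_t$, this proves (ii) and the formula for $\nu$.

Condition on the whole sequence $B$ and on all $(\xi_i,V_i)$ with $i<t$. This determines the earlier losses, and $Y_t$ is then a translate of $\pm\xi_t$ or $\pm V_t$. Its conditional density is bounded, which proves (iii).

Runs of zeros in $B$ have geometric tails, so $Y_0$ has an exponential moment. The losses up to time 0 depend only on variables with indices at most 2. If $B_i=1$ for some $3\le i\le k-3$, the losses from time $k$ onwards are determined by variables with indices at least 3. Thus $\alpha(k)\le C(1-q)^k$, which proves (i).

By construction, $\sum_{t=1}^n(Y_t)_+$ and $\sum_{t=1}^n(\xi_t+aB_t)$ differ only through runs and triples that cross an end of the sample. The difference is $O(1)$ in $L^2$. Also
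$$\psi(y)=y_+-\nu1\{y>0\}+g(y),$$
where $|g|\le|\nu|$ and $g$ vanishes unless $y$ lies between 0 and $\nu$. Lemma 2(a) now gives (4.2), and (iv) follows for small $|\nu|$.

By Lemma 2(a) again, $\sum_t\{I(Y_t)-B_t\}$ has variance $O(n|\nu|)$. Together with (4.2), this gives the formula for $\gamma$. ∎

**PROOF OF THEOREM 1 AND OF THE UPPER BOUND IN THEOREM 2.** Let $q=q(\theta)$ solve
$$q'=q(1-q)\{a-\nu(q)\},\qquad q(0)=p.$$
The score of $(\xi_t,B_t,V_t)$ is then exactly $\xi_t-E\xi_0+(a-\nu)(B_t-q)$.

Let $Z$ list these variables from the last time $i\le-2$ with $B_i=1$ up to time $n+2$. The sample is a function of $Z$ that does not involve $\theta$. The likelihood of $Z$ is the product of the individual likelihoods. The number of its indices outside $[1,n]$ has geometric tails, and the individual scores are bounded. Hence (4.2) and Lemmas 2(c) and 3 give, for small $\delta$,
$$G_n(\{P_\theta:|\theta|\le\delta\})\le C\Big(1+n\sup_{|\theta|\le\delta}|\nu|^3+\delta^{-2}\Big).\tag{A.2}$$

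If $a=0$, then $q\equiv p$ and $\nu\equiv0$. A small fixed $\delta$ makes (A.2) bounded. Taking $T=\hat\mu$ shows that $G_n\ge0$, and Theorem 1 follows.

If $a=2\kappa/\{p(1-p)\}$, then (4.1) gives $\gamma\ge\kappa$ and $|\nu|\le C|\theta|$ for small $\theta$. Taking $\delta=n^{-1/5}$ in (A.2) yields $G_n(\mathcal P_\kappa)\le Cn^{2/5}$. ∎

**PROOF OF ATTAINMENT IN THEOREM 2.** Here $n=h^{-5}$. Put $s=\nu/h$ and $d=\gamma/f(\nu)$. Outside an event of negligible probability, only indices with $|j-s|\le3$ contribute to (2.1). We consider only these.

*Step 1: expansions of the statistics.* Let $W^\circ_{jt},H_t,N_t$ be defined like $W_{jt},\hat H_t,\hat N_t$, but with $\nu$ in place of $\hat\nu$, with centring at expectations, and with ordinary time indices. Put
$$z_j=h^{-3}Ew_j(Y_0),\qquad x_j=h^{-2}EW^\circ_{j0}H_0,$$
$$e_j=h^{-1}EW^\circ_{j0}N_0,\qquad y_j=h^{-1}EW^\circ_{j0}H_0^2-de_j.$$
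The vanishing moments of $w$ and Hölder's inequality give
$$z_j=O(h^{\beta-2}),\qquad x_j\prec h^{-1},\qquad e_j\prec1,\qquad y_j\prec1.\tag{A.3}$$
Define the centred averages
$$\zeta_j=\hat z_j-z_j,\qquad u=\frac{\bar I}{hf(\nu)},\qquad \omega_j=\frac1{nh^2}\sum_tW^\circ_{jt}H_t-x_j-e_ju.$$
Lemmas 1(a) and 2(a) give $E\zeta_j^2\le C$, $\zeta_j\prec1$, $\omega_j\prec h$ and $u\prec h^{3/2}$. We claim that
$$\hat s-s=u+O_\prec(h^2),\qquad \hat x_j-x_j=\omega_j+O_\prec(h^2),\qquad \hat y_j-y_j=\gamma w(s-j)u+O_\prec(h^2).\tag{A.4}$$

The first relation follows from Lemma 2(b). For the other two, note that the fraction of observations between $\nu$ and $\hat\nu$ is $|\bar I|+O(1/n)\prec n^{-1/2}$.

Regard $h^2\hat x_j$ as a function of the level $v$ used in place of $\hat\nu$. At $v=\nu$ it equals $n^{-1}\sum_tW^\circ_{jt}H_t+O_\prec(1/n)$. Its derivative is minus a sum of sample covariances of $w_j(Y_t)$ with $1\{Y_{t+k}>v\}$. Uniformly between $\nu$ and $\hat\nu$, this derivative equals $-he_j+O_\prec(n^{-1/2})$. Integrating gives the second relation.

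For the third, Lemma 1(a) on a fine grid gives $\sup_{|v-\nu|\le1}|\hat f(v)-f(v)|\prec h^2$. The numerator of $\hat d$ is $\gamma+O_\prec(n^{-1/2})$, so $\hat d-d\prec h^2$.

At $v=\nu$, each of the two averages in $h\hat y_j$ is within $O_\prec\{(h/n)^{1/2}\}=O_\prec(h^3)$ of its population value. Moving $v$ to $\hat\nu$ has the following effects.

- The average of $W_{jt}\hat H_t^2$ changes by $O_\prec(hn^{-1/2})$, because $n^{-1}\sum_t|W_{jt}|\prec h$.
- The product of sample means in each covariance changes by $O_\prec(hn^{-1/2})$.
- At a lag $k\ne0$, the average of $w_j(Y_t)1\{Y_{t+k}>v\}$ changes by at most the average of $|w_j(Y_t)|1\{|Y_{t+k}-\nu|\le\ell\}$, where $\ell=n^{-1/2+\eta}$. This has mean $O(h\ell)$ by (iii), and fluctuation $O_\prec\{(\ell/n)^{1/2}\}$. Both are $O_\prec(h^3)$ for small $\eta$.
- At lag 0 the change is $-w_j(\nu)\bar I+O_\prec\{1/(nh)\}$, because $|w_j'|\le C/h$.

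Only the last effect exceeds $O_\prec(h^3)$. It contributes $d\,w_j(\nu)\bar I/h=\gamma w(s-j)u$ to $\hat y_j$. This proves (A.4).

*Step 2: covariances with $L$.* For a random variable $A$, put $\mathcal DA=nph\,E(AL)$. This operator annihilates constants. By the Cauchy–Schwarz inequality, $A\prec h^2$ implies $\mathcal DA\prec h^{1/2}$. Lemma 1(b) gives, with errors $O_\prec(h)$,
$$\mathcal D\zeta_j=x_j,\qquad\mathcal Du=d,\qquad\mathcal D\omega_j=y_j,\qquad\mathcal D(\zeta_j\omega_j)=0,\qquad\mathcal D(\zeta_ju)=0.\tag{A.5}$$
For the third relation, note that $\sum_{l\in\mathbb Z}\operatorname{Cov}\{W^\circ_{j0}H_0,\psi(Y_l)\}$ differs negligibly from $EW^\circ_{j0}H_0^2$. Indeed, each centred third moment with $|l|>m$ has a gap of at least $|l|/2$ between its indices. For the last two relations, the third-moment bound gives $O_\prec(nh\cdot h^{-5}n^{-2})=O_\prec(h)$.

*Step 3: expansion of $\hat A$.* Let $\chi_j,\chi_j',\phi_j,\phi_j'$ denote values at $s-j$, and put
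$$t_j=\tanh y_j,\qquad X=\Big(\sum_j\phi_j^2x_j^2\Big)^{1/2}.$$
Whenever $\chi_j$ or $\chi_j'$ is nonzero, we have $\phi_j=w(s-j)=1$, and so $|x_j|\le X$. Taylor's formula and (A.4) give
$$\begin{aligned}\hat A=A_0+\sum_j\Big[&K\phi_j^2(x_j\zeta_j+z_j\omega_j+\zeta_j\omega_j)+2K\phi_j\phi_j'x_j(z_j+\zeta_j)u+\chi_j^2t_j\omega_j\\&+(x_j+\varepsilon)\{\gamma\chi_j^2(1-t_j^2)+2\chi_j\chi_j't_j\}u\Big]+(1+X)\,O_\prec(h^2),\end{aligned}$$
where $A_0$ is nonrandom and $|A_0|\le C(1+X)$. The omitted higher-order terms have sizes $(1+|x_j|)O_\prec(h^3)$ and $O_\prec(h^{5/2})$, which are $O_\prec(h^2)$ by (A.3). In particular,
$$E\hat A^2\le C(1+X^2).\tag{A.6}$$

Apply $\mathcal D$ and use (A.5). Since $\beta>2$, both $z_j$ and $z_jy_j$ tend to zero. With $c_0=\gamma d=\gamma^2/f(\nu)\in[\kappa^2/M,\,C]$, we obtain
$$\mathcal D\hat A=KX^2+\sum_j\Big[\chi_j^2y_jt_j+c_0\chi_j^2(x_j+\varepsilon)(1-t_j^2)+2d\chi_j\chi_j'(x_j+\varepsilon)t_j\Big]+o(1+X).$$

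*Step 4: positivity.* Take $\varepsilon$ so small that $c_0\varepsilon\le1/2$ throughout the class. We have $y_jt_j\ge t_j^2$, $\sum_j\chi_j^2\ge1$, and
$$2d\chi_j\chi_j'(x_j+\varepsilon)t_j\ge-\tfrac12\chi_j^2t_j^2-2d^2(\chi_j')^2(x_j+\varepsilon)^2,\qquad \tfrac12t_j^2+c_0\varepsilon(1-t_j^2)\ge c_0\varepsilon.$$
Therefore
$$\mathcal D\hat A\ge KX^2+\kappa^2\varepsilon/M-C_1(X+X^2+\varepsilon^2)+o(1+X),$$
where $C_1$ does not depend on $K$ or $\varepsilon$. Choose $\varepsilon$ small and then $K$ large. This gives $\mathcal D\hat A\ge c(1+X^2)$ for some $c>0$.

Since $h^4/(nh)=h^8$, (A.1) and (A.6) show that $T_1$ reduces the mean square error by at least
$$h^8(2\lambda c/p-C\lambda^2)(1+X^2)-C\lambda h^9(1+X).$$
For a small fixed $\lambda$, this is at least $c'h^8=c'n^{-8/5}$. ∎

**PROOF OF THEOREM 3.** Now $h=n^{-1/(2\beta+1)}$, so that $nh=h^{-2\beta}=n^{2\beta/(2\beta+1)}$. Put $\Delta^*=\Delta/(1-\rho)$.

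*Attainment.* For $k\ge1$,
$$E\{\psi(Y_k)\mid Y_0\}-E\psi(Y_0)=\Delta\rho^{k-1}\big[1\{Y_0>\tau\}-P(Y_0>\tau)\big].$$
For $k\le-1$,
$$\operatorname{Cov}\{w_j(Y_0),\psi(Y_k)\}=\operatorname{Cov}\big[1\{Y_{-1}>\tau\},\psi(Y_k)\big]\int w_j(f_1-f_0).$$
Summing over all $k$ gives $\langle w_j,\psi\rangle=\int w_jg$, where $g(y)$ is $\Delta^*f(\tau)1\{y>\tau\}$ plus a uniformly Lipschitz function. Since $\int w=0$,
$$a_j:=h^{-1}\langle w_j,\psi\rangle=\Delta^*f(\tau)\int_{\tau/h-j}^\infty w(v)\,dv+O(h).$$

All but at most five of the $a_j$ are $O(h)$. For the two indices with $\tau/h-j\in[-1,1)$, the integrals differ by 1. Hence $\max_j|a_j|\ge1/(4M^2)-O(h)$, and $\sum_jS(a_j)a_j\ge c>0$.

Put $D=\sum_jS(a_j)\,n^{-1}\sum_tw_j(Y_t)$. Lemmas 1(b) and 2(a) give
$$E(DL)\ge c'h/n,\qquad ED^2\le C(h/n+h^{2\beta+2})\le C'h/n.$$
Lemmas 1(a) and 2(b) give $h\hat x_j-a_j\prec(nh)^{-1/2}$, uniformly over the $O(1/h)$ relevant indices. Thus $S(h\hat x_j)=0$ apart from the same five indices, except with negligible probability.

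Replacing $a_j$ by $h\hat x_j$ therefore changes $D$ by $O_\prec(1/n)$. It changes $E(DL)$ and $ED^2$ by $O_\prec(n^{-3/2})=o(h/n)$. For a small fixed $\lambda$, (A.1) shows that $T_2$ reduces the mean square error by at least $c''h/n$.

*Upper bound.* Take $\tau=0$. Let $f_0$ be a $C^\infty$ density supported in $[-1,1]$ and positive inside, and let $f_1(y)\propto e^yf_0(y)$. Then $\Delta>0$ and $0<\rho<1$.

For any two-regime chain put $\Phi=\psi+\Delta^*1_{(\tau,\infty)}$. The conditional mean $E\{\Phi(Y_t)\mid Y_{t-1}\}$ is a constant plus $\Delta^*1\{Y_{t-1}>\tau\}$. Telescoping gives
$$npL=\sum_{t=1}^n\big[\Phi(Y_t)-E\{\Phi(Y_t)\mid Y_{t-1}\}\big]+O(1).\tag{A.7}$$

Let $\tilde\Phi$ be a mollification at scale $h$ of the function $\Phi$ of our chosen chain. Put $f_{i,\theta}\propto f_ie^{\theta\tilde\Phi}$ for $|\theta|\le h^\beta$. These densities have uniformly bounded $C^\beta$ norms, and $\nu,\Delta,\rho$ move by $O(|\theta|)$. The regime indicator is a two-state chain with second eigenvalue $\rho$, which gives the mixing bound in (i). Condition (iv) follows from (A.7). The whole family therefore lies in $\mathcal T$ when $M$ is large.

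The score of $Z=(1\{Y_0>\tau\},Y_1,\dots,Y_n)$ is the right side of (A.7) with $\tilde\Phi$ in place of $\Phi$. If $\Phi_\theta$ denotes the function $\Phi$ at parameter $\theta$, then
$$E_\theta(\Phi_\theta-\tilde\Phi)^2(Y_0)\le C(h+\theta^2).$$
Orthogonality of martingale differences gives $E_\theta(npL-\dot\ell_\theta)^2\le C(1+nh)$. Lemmas 2(c) and 3, with $\delta=h^\beta$, yield
$$G_n(\mathcal T)\le C(1+nh+h^{-2\beta})\le C'n^{2\beta/(2\beta+1)}.\qquad∎$$

**THE INDEPENDENT BENCHMARK.** This calculation is used only for the comparison after Theorem 2. Let $h=n^{-1/(2\beta+1)}$. Take a smooth, compactly supported $\tilde w$ with the same vanishing moments as $w$ and with $\int_0^\infty v\tilde w(v)\,dv=1$. Put
$$D(v)=\frac hn\sum_t\tilde w\{(Y_t-v)/h\}.$$
For independent losses,
$$npE\{D(\nu)L\}=h^3f(\nu)\{1+o(1)\},\qquad ED(\nu)^2\le Ch^3/n.$$
Lemma 1(a) on a grid gives $\sup_{|v-\nu|\le1}|D'(v)|\prec(h/n)^{1/2}$. Replacing $\nu$ by $\hat\nu$ thus changes $E(DL)$ and $ED^2$ by $O_\prec(h^{1/2}n^{-3/2})$, which is $o(h^3/n)$ because $\beta>2$. By (A.1), for small $\lambda$ the estimator $\hat\mu-\lambda D(\hat\nu)$ has gain at least $cnh^3=cn^{(2\beta-2)/(2\beta+1)}$.
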